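\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tV}{\widetilde V}
\newcommand{\Aopt}{\mathcal{A}_{\mathtt{opt}}}
\newcommand{\Asw}{\mathcal{A}_{\mathtt{sweep}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\st}{st}

\title{The Price of Unequal Risks in Adaptive Sampling\\ for Minimax Fair Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural way to collect data for minimax fairness is to grow a training set, retrain, and choose the next group by inspecting the current classifier. The existing theory for such schemes relies on a mixture of the $m$ groups that gives all of them the same risk. We determine the cost of relaxing this condition. Suppose that the best mixture leaves the group risks within $\gamma$ of each other, and stays best when its weights change by factors $1\pm\rho$. For fixed $m\ge4$, we prove that every such scheme needs $\exp(\Omega((\gamma/\rho)^{(m-3)/2}))$ samples in the worst case to bring its excess risk below $1/3$. We also give a scheme that attains this exponent, and whose budget is polynomial when $m\le3$ or $\gamma=O(\rho)$. For many groups, we show that no such scheme with budget $n$ can lower the approximation factor $m$ of uniform sampling below $m-O(\log m+\log\log n)$, so that a constant factor requires $2^{2^{\Omega(m)}}$ samples. Polynomially many samples suffice for all our hard instances if the learner may retrain on subsets of its data.
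\end{abstract}

\section{Introduction}

A classifier trained on pooled data depends on how much of the pool each protected group contributes. The composition of the training set is therefore a tool for \emph{minimax fairness}, which asks for the smallest possible risk on the worst-off group \citep{martinez}. \citet{shekhar} formulated the choice of composition as a sequential problem. A learner draws $n$ samples, selecting the group of each, and is judged by the worst-group risk of the best classifier for the resulting proportions. Their optimistic scheme $\Aopt$ retrains in each round and samples the group that appears to fare worst. They state an excess risk bound of order $n^{-1/2}$, up to logarithms, and a lower bound of the same order.

That analysis is built on a mixture at which all groups have equal risk, and its authors name the removal of this condition as an open direction. The condition is a real restriction. One group may be harder than the others under every mixture, and \citet{abernethy} report that the assumption used to exclude this failed in all their experiments. Risks may also jump as the weights vary. We therefore ask: \emph{how many samples does it take to find a fair composition by watching the current classifier, when that composition does not equalize the risks?}

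The answer is exponential as soon as there are four groups. Without equal risks the best mixture has to be searched for, and a growing dataset searches slowly. Its composition moves by $O(1/t)$ in round $t$, so it travels a total distance of only $O(\log n)$. The logarithm of the required budget is thus governed by the length of the shortest search path, and we determine the order of this length.

Our \emph{main contributions} are: \textbf{1)} For fixed $m\ge4$, we show that $\log n=\Omega((\gamma/\rho)^{(m-3)/2})$ is necessary, where $\gamma$ bounds the spread of the risks at the best mixture and $\rho$ is its tolerance to changes in the weights (Theorem~\ref{thm:lower}). The bound covers every scheme that reaches the classifier family only by retraining on the data collected so far. \textbf{2)} We construct a scheme of this kind with the same exponent (Theorem~\ref{thm:upper}). It needs no monotonicity, continuity or convexity assumption. \textbf{3)} For many groups and $\rho=1/2$, we show that improving on the worst-case approximation factor of uniform sampling by any constant factor requires a doubly exponential budget (Theorem~\ref{thm:many}), and that such a budget suffices (Proposition~\ref{prop:grid}).

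\medskip
\noindent\textbf{Related Work.} The nearest work is that of \citet{shekhar}, who also analyze the $\epsilon$-greedy scheme from the first version of \citet{abernethy}. The published version of the latter treats convex losses and averaged gradient iterates. In convex problems, a minimax classifier minimizes the risk of a suitable mixture \citep{martinez,sagawa}, and for some losses this mixture is found by concave maximization \citep{thudi}. Without convexity, there may be no such mixture \citep{sagawa}. In our hard instances one does exist, and the difficulty lies in locating it.

Multi-distribution learning asks for a predictor rather than a composition. For VC dimension $d$, it takes $\widetilde\Theta((d+m)/\epsilon^2)$ samples with randomized predictors and $\widetilde\Theta(dm/\epsilon^2)$ with proper ones \citep{hjz,peng,zhang}. \citet{larsen} show that derandomization is computationally hard. Their example of classifiers that each fail on one group is an ingredient of Theorem~\ref{thm:many}. The closest oracle model is that of \citet{hmq}, in which a concave function is maximized and any weights lying below a growing cap may be queried. We use their way of counting how often a coordinate doubles. \citet{berthet} optimize a convex function of the sampling proportions. We know of no earlier superpolynomial sample lower bound for the problem of \citet{shekhar}.

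Our proofs borrow several standard ideas. Hiding an optimum from an oracle algorithm is classical \citep{ny}. Our use of a grid with square-root spacing follows the polytope approximation of \citet{dudley}, and we control movement with the Steiner point, as in nested convex body chasing \citep{bklls}. Lemma~\ref{lem:anchor} is in the spirit of results on the propagation of singularities of concave functions \citep{albano}.

\section{Problem Formulation}

There are $m\ge2$ groups with feature-label distributions $P_1,\dots,P_m$, and a family $\F$ of binary classifiers of VC dimension at most $d\ge1$. Together these form an \emph{instance}. Let $L(z,f)$ be the $0$-$1$ risk of $f$ under $P_z$, and let $r(f)=(L(z,f))_{z\in[m]}$. We assume that $r(\F)$ is closed, and make the usual measurability assumptions. Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, $e_z$ is a standard basis vector, and $\Delta_m$ is the simplex of mixtures. For nonzero weights $w\ge0$, put
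\[
V(w)=\min_{f\in\F}\ip{w}{r(f)},\qquad
J(w)=\max\{L(z,f):z\in[m],\ \ip{w}{r(f)}=V(w)\}.
\]
The function $V$ is concave, positively homogeneous and $1$-Lipschitz in $\ell_1$. We call a minimizer \emph{$w$-optimal} and denote it by $f_w$. Our bounds hold for every choice of $f_w$. The best value of a mixture is $M^*=\inf_{\pi\in\Delta_m}J(\pi)$.

\begin{problem}\label{prob}
A \emph{trainer} maps each finite dataset to an empirical risk minimizer in $\F$. In round $t\le n$, an \emph{incremental scheme} chooses a group, adds a fresh sample from it to the training set, and receives the classifier $\hat f_t$ that the trainer returns on this set. Its choices may depend on all earlier samples and classifiers and on private randomness, but it has no other access to $\F$. Let $N_t$ be the vector of group counts and $\pi_t=N_t/t$. The aim is to minimize the excess risk
\[
\mathcal R_n=\max_z L(z,f_{\pi_n})-M^*.
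\]
\end{problem}

The criterion is that of \citet{shekhar}, while the restriction on access to $\F$ is ours. In our lower bounds the scheme may also know $P_1,\dots,P_m$, so validation data are free. They therefore apply to $\Aopt$, to $\epsilon$-greedy, and to rules based on trends in the validation losses, with any parameters and with exact retraining. To measure the effect of the restriction, we sometimes grant $q$ \emph{refits}. A refit runs the trainer on the first $N_z'$ samples of each group $z$, for a nonzero $N'\le N_t$ chosen by the scheme.

\subsection{Properties of Stable Mixtures}

\citet{shekhar} derive equal risks from two assumptions. Their Assumption~1 says that $\pi\mapsto L(z,f_\pi)$ is continuous on $\Delta_m$, and that $\pi_z>\nu_z$ implies $L(z,f_\pi)<L(z,f_\nu)$. Their Assumption~2 says that each minimizer of $L(z,\cdot)$ has strictly larger risk on every other group. One cannot relax the theory by keeping only the first, for the following reason.

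\begin{proposition}\label{prop:void}
If $m\ge3$, no instance satisfies Assumption~1 of \citet{shekhar}.
\end{proposition}

The proof, in Appendix~\ref{app:void}, is the classical argument that a local proper scoring rule is logarithmic \citep{mccarthy,bernardo}. We work instead with two local parameters.

\begin{definition}
Let $\rho\in(0,1/2]$ and $\gamma\in[0,1]$. A mixture $\pi$ is \emph{$\rho$-stable at level $M$} if $J(w)\le M$ whenever $(1-\rho)\pi\le w\le(1+\rho)\pi$. It is \emph{$\gamma$-equalizing} if the group risks of some $\pi$-optimal classifier differ by at most $\gamma$.
\end{definition}

Thus $\gamma=0$ means equal risks, and $\gamma=1$ is no restriction. Stability says that the target need not be hit exactly. As in \citet{shekhar}, upper bounds will depend on a lower bound $p\in(0,1/m]$ for the weights of the target. Set
\[
\zeta=\frac{p\rho}{2},\qquad \tV(\pi)=\min_z V(\pi-\zeta e_z),\qquad \Psi(\pi)=\frac{V(\pi)-\tV(\pi)}{\zeta}.
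\]
For mixtures $\pi\ge\zeta\one$, the function $\tV$ is concave, and $\Psi$ is a continuous substitute for $J$ in the following sense.

\smallskip
\noindent\textbf{Property 1.} If $\ip{\pi}{r(f)}\le V(\pi)+\tau$, then $\max_zL(z,f)\le\Psi(\pi)+\tau/\zeta$. Indeed, $\tV(\pi)\le\ip{\pi}{r(f)}-\zeta L(z,f)$ for each $z$.

\smallskip
\noindent\textbf{Property 2.} If $J(\pi-\zeta e_z)\le M$ for all $z$, then $\Psi(\pi)\le M$. Indeed, evaluating a $(\pi-\zeta e_z)$-optimal classifier at $\pi$ gives $V(\pi)\le V(\pi-\zeta e_z)+\zeta M$.

\subsection{A Synthetic Model}\label{sec:model}

The following risk vectors explain the exponent in our results. Appendix~\ref{app:lower} realizes them by classification problems.

\begin{definition}[\texttt{RidgeModel}]\label{def:ridge}
Let $m\ge4$, $k=m-2$ and $\beta=\gamma/(64k)$. For $v\in[0,2]^k$, put
\[
\phi(v)=\tfrac12\one+\beta\,(\|v\|^2,\|v\|^2,-2v_1,\dots,-2v_k).
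\]
The model has many unfair risk vectors $\phi(v)\pm\frac25(e_1-e_2)$, and one fair vector $r^u=\phi(u)-\rho\one$, where $u\in[1/2,1]^k$ is unknown.
\end{definition}

Each unfair classifier sacrifices group $1$ or group $2$, and the choice switches across the ridge $\pi_1=\pi_2$. The fair classifier wins on a patch of thickness about $\rho$ across the ridge and radius about $\sqrt{\rho/\gamma}$ along it. Outside the patch, the optimal classifier reveals nothing about $u$. The ridge has dimension $m-2$, so a curve that visits every possible patch has length of order $(\gamma/\rho)^{(m-3)/2}$.

\section{A Sweeping Sampling Strategy}\label{sec:alg}

We now describe a scheme $\Asw$ that searches any instance with a path of this length. Its inputs are $n,m,d,p,\rho,\gamma$, an accuracy $\epsilon\in(0,1)$ and a confidence $\delta\in(0,1)$. It replaces $\gamma$ by $\max\{\gamma,\rho\}$ and sets
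\begin{equation}\label{eq:params}
\eta=\frac{\epsilon}{3},\qquad \kappa=\frac{\eta\gamma}{18\sqrt m},\qquad
\sigma=\Big\lceil\sqrt{m\gamma/(p\rho)}\,\Big\rceil^{-1},\qquad \tau=\frac{\kappa\sigma^2}{6}.
\end{equation}
Let $\Pi=\{\pi\in\Delta_m:\pi\ge p\one\}$. To \emph{query} a weight vector, the scheme adds samples until the training set has those proportions, and reads off the group errors of the trained classifier.

\smallskip
\noindent\textbf{\textit{Phase 1.}} Identify the hyperplane $\{y:\sum_zy_z=1\}$ isometrically with $\R^{m-1}$, with the uniform mixture at the origin. Let $Y$ be the union of the facets of the unit lattice cubes in $[-\Lambda,\Lambda]^{m-1}$, where $\Lambda=\lceil2+18m/\eta\rceil$. The points of $Y\cap\sigma\mathbb Z^{m-1}$ are the \emph{anchors}. List them facet by facet, going back and forth so that consecutive anchors within a facet are at distance $\sigma$.

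\smallskip
\noindent\textbf{\textit{Phase 2.}} For each anchor $y$ in turn, find a point $\hat\pi(y)$ that maximizes
\[
\Phi_y(\pi)=\tV(\pi)-\tfrac\kappa2\|\pi-y\|^2
\]
over $\Pi$ to within $3\tau$, and estimate $\Psi(\hat\pi(y))$. This uses the routine of Lemma~\ref{lem:track}. For the first anchor it searches all of $\Pi$. When $y$ follows $y'$, it searches only within distance $\sigma+\|y-y'\|$ of $\hat\pi(y')$.

\smallskip
\noindent\textbf{\textit{Phase 3.}} Choose the point $\hat\pi(y)$ with the smallest estimate of $\Psi$, and use the remaining budget to bring the training set to these proportions.

\smallskip
The anchors fill a set of dimension $m-2$, one less than the simplex. We show that either every mixture is good, or the points $y$ that lead to a good mixture contain a connected set too large to fit in a lattice cube. Such a set must meet $Y$.

\subsection{Theoretical Analysis}

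\textbf{Upper Bound.} The following guarantee is proved in Appendix~\ref{app:upper}. The scheme does not need to know $M$.

\begin{theorem}\label{thm:upper}
There is $C=C(m,p,\epsilon)$ with the following property. Suppose that some mixture $\pi^\circ\ge p\one$ is $\gamma$-equalizing and $\rho$-stable at level $M$, and that
\[
n\ \ge\ C\,\frac{d\log(1/\rho)+\log(1/\delta)}{\rho^2}\,
\exp\Big(C\,(1+\gamma/\rho)^{\max\{m-3,0\}/2}\Big).
\]
Then for every trainer, with probability at least $1-\delta$, the scheme $\Asw$ ends with both $f_{\pi_n}$ and $\hat f_n$ having worst-group risk at most $M+\epsilon$. It uses no refits.
\end{theorem}

In particular, $\widetilde O(d/\rho^2)$ samples suffice if $m\le3$. They also suffice for any fixed $m$ if $\gamma=O(\rho)$, which includes the case of equal risks.

\medskip
\noindent\textbf{Lower Bound.} Our main result, proved in Appendix~\ref{app:lower}, shows that the exponential factor is unavoidable.

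\begin{theorem}\label{thm:lower}
For each $m\ge4$ there is $c=c(m)>0$ with the following property. Let $\gamma\in(0,1]$ and $0<\rho\le c\gamma$. Consider any incremental scheme with budget $n$ and $q$ refits, where
\[
\log n\le c\,(\gamma/\rho)^{(m-3)/2}\qquad\text{and}\qquad q\le c\,(\gamma/\rho)^{(m-2)/2}.
\]
Then there are an instance and a trainer such that:
\begin{enumerate}
\item[(i)] $\F$ has VC dimension $O((m/\rho)\log(m/\rho))$, and Assumption~2 of \citet{shekhar} holds;
\item[(ii)] some mixture $\pi^*\ge\one/(2m)$ is $\gamma$-equalizing and $\rho$-stable at level $M^*=\min_{f}\max_zL(z,f)$;
\item[(iii)] with probability at least $0.9$, both $f_{\pi_n}$ and $\hat f_n$ have worst-group risk at least $M^*+1/3$.
\end{enumerate}
\end{theorem}

\begin{remark}[Tightness]
Let $n^*$ be the least budget at which a scheme without refits has $\mathcal R_n\le1/4$ with probability at least $0.9$, for all trainers and all instances satisfying (i) and (ii). For fixed $m\ge4$ and $\rho\le c\gamma$, the two theorems give
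\[
c\,(\gamma/\rho)^{(m-3)/2}\ \le\ \log n^*\ \le\ C\,(\gamma/\rho)^{(m-3)/2}+C\log(1/\rho).
\]
Hence $n^*=\exp(\Theta(\rho^{-(m-3)/2}))$ for every fixed $\gamma>0$, however small.
\end{remark}

\section{Extension to Many Groups}

Uniform sampling always gives an $m$-approximation. If $\pi$ is uniform, then for every $f\in\F$,
\[
\max_zL(z,f_\pi)\le\sum_zL(z,f_\pi)\le\sum_zL(z,f)\le m\max_zL(z,f),
\]
so $J(\pi)\le mM^*$. Adaptivity barely improves this factor, even when every weight of the best mixture can be changed by half without harm.

\begin{theorem}\label{thm:many}
Consider any incremental scheme with budget $n$ and $q$ refits. Let $b$ be a multiple of $6$ with
\[
48\log\big(40\,(q+m\log_2(2n))\big)\le b\le m/2 .
\]
There are an instance of VC dimension $O(m^3\log m)$ and a trainer with the following properties. Some mixture $\pi^*\ge\one/(100m)$ is $\frac12$-stable at level $M^*\le1/(m-b-1)$. With probability at least $0.9$, both $f_{\pi_n}$ and $\hat f_n$ have worst-group risk $1$.
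\end{theorem}

Without refits, the worst-case approximation factor is therefore at least $m-O(\log m+\log\log n)$. Even a factor of $0.99m$ requires $n\ge2^{2^{\Omega(m)}}$. An exhaustive search shows that this form of growth is correct, and that it is caused by the restriction on retraining.

\begin{proposition}\label{prop:grid}
Suppose that some mixture $\pi^\circ\ge p\one$ is $\rho$-stable at level $M$. There are $n_0=\mathrm{poly}(d,1/p,1/\rho,1/\epsilon,\log(1/\delta))$ and $Q=(C/(mp\rho))^m$, with $C$ absolute, such that the guarantee $M+\epsilon$ of Theorem~\ref{thm:upper} is attainable with probability $1-\delta$ in each of two cases: with no refits and $n\ge n_0(2/p)^Q$, or with $Q$ refits and $n\ge2n_0/p$.
\end{proposition}

For the instances of Theorem~\ref{thm:many}, this gives a budget of $2^{2^{O(m)}}$ without refits, and $\mathrm{poly}(m)$ with $2^{O(m)}$ refits. For those of Theorem~\ref{thm:lower}, $\mathrm{poly}(1/\rho)$ samples and refits suffice. The proofs are in Appendices~\ref{app:many} and~\ref{app:grid}.

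\section{Conclusion}

We determined how far the equal-risk condition can be relaxed for schemes that monitor a classifier trained on a growing dataset. With at most three groups, a stable fair mixture can be found with a polynomial budget. With four or more, the budget acquires a factor $\exp(\Theta((\gamma/\rho)^{(m-3)/2}))$, and its dependence on the number of groups is doubly exponential. Retraining on subsets removes these sample costs.

Our lower bounds are worst-case statements about incremental schemes with an exact trainer. They do not apply to a learner that can use both the raw data and the family $\F$ freely. The hard families are built for the purpose, and their VC dimension grows as $\rho$ decreases. We leave open whether a fixed family such as halfspaces is equally hard, as well as the sharp dependence of Theorem~\ref{thm:upper} on $p$ and $\epsilon$.

\appendix

\section{Proof of Proposition~\ref{prop:void}}\label{app:void}

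Suppose that the assumption holds and that $\pi_z=\nu_z<1$. Comparing $(1-t)\pi+te_z$ with $\nu$ and letting $t\downarrow0$ gives $L(z,f_\pi)\le L(z,f_\nu)$, and symmetry gives equality. Hence $L(z,f_\pi)=g_z(\pi_z)$ for a continuous, strictly decreasing $g_z$ on $[0,1]$.

Pick $b\in(0,1/2)$ at which $g_2$ is differentiable, and let $a\in(0,1/2)$. For small $|t|$, consider the mixtures $(a,b,1-a-b,0,\dots,0)$ and $(a+t,b-t,1-a-b,0,\dots,0)$. Put $D_1=g_1(a+t)-g_1(a)$ and $D_2=g_2(b-t)-g_2(b)$. Optimality at the two mixtures gives
\[
aD_1+bD_2\ \ge\ 0\ \ge\ (a+t)D_1+(b-t)D_2 .
\]
Since $D_2=-tg_2'(b)+o(t)$, it follows that $D_1/t\to bg_2'(b)/a$. Thus $g_1(a)=c_0+bg_2'(b)\log a$ on $(0,1/2)$. This function is either constant or unbounded, a contradiction. \qed

\section{Details of the Sweeping Strategy}\label{app:upper}

\subsection{Answering Queries with a Growing Dataset}

Fix $\tau\in(0,1/2]$. A \emph{query} is a vector $w\ge\frac p2\one$ with $\|w\|_1\le1$. A \emph{valid answer} is a vector $g\in[0,1]^m$ such that
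\begin{equation}\label{eq:valid}
\ip wg\le V(w)+\tau,\qquad\text{and}\qquad \ip{w'}g\ge V(w')-\tau\quad\text{for all }w'\ge0\text{ with }\|w'\|_1\le1 .
\end{equation}
In particular, $\ip wg$ estimates $V(w)$ to within $\tau$. A \emph{procedure} makes finitely many adaptive queries and outputs a mixture $\hat\pi\ge\frac p2\one$. Its \emph{route} $\nu^1,\nu^2,\dots$ lists the queries, normalized to sum to one, followed by the output. Its \emph{growth} is $\prod_j\max_z\nu^j_z/\nu^{j+1}_z$. Each factor satisfies
\begin{equation}\label{eq:factor}
1\le\max_z\nu^j_z/\nu^{j+1}_z\le\min\big\{2/p,\ \exp(2\|\nu^{j+1}-\nu^j\|/p)\big\}.
\end{equation}

\begin{lemma}\label{lem:sim}
Let $n_0=\lceil C_0(d\log(1/\tau)+\log(m/\delta))/(p\tau^2)\rceil$ for a large absolute constant $C_0$. Suppose that a procedure has growth at most $G$ whenever its answers are valid, and that $n\ge Gn_0$. Then an incremental scheme without refits can run it so that, with probability at least $1-\delta$, all answers are valid and
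\[
\ip{\hat\pi}{r(f)}\le V(\hat\pi)+\tau\qquad\text{for }f\in\{f_{\pi_n},\hat f_n\}.
\]
With one refit per query, the same holds for $n\ge2n_0/p$, whatever the growth.
\end{lemma}

\begin{proof}
Regard the samples of each group as an i.i.d.\ sequence drawn in advance. For $j\ge d$, the VC inequality bounds by $8(ej/d)^de^{-j\tau^2/2048}$ the probability that some $f\in\F$ has empirical risk on the first $j$ samples of group $z$ more than $\tau/8$ from $L(z,f)$. By a union bound, with probability at least $1-\delta$ this happens for no $z$ and no $j\ge\lfloor pn_0/2\rfloor$. We work on this event. Off it, the scheme simply stops when its budget is spent.

Let $t\ge n_0$ and let $\nu\ge\frac p2\one$ be a mixture. Take counts $N$ with $\lfloor t\nu\rfloor\le N\le\lfloor t\nu\rfloor+\one$ and $\|N\|_1\le t$. If $f$ is $N$-optimal, or is the trained classifier for these counts, then $\ip{N/t}{r(f)}\le V(N/t)+\tau/4$. Since $\|N/t-\nu\|_1\le m/t\le\tau/8$, we get
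\begin{equation}\label{eq:near}
\ip\nu{r(f)}\le V(\nu)+\tau/2 .
\end{equation}
The vector of per-group training errors is within $\tau/8$ of $r(f)$ in each coordinate. By homogeneity, it is a valid answer to any query proportional to $\nu$.

Put $t_1=n_0$ and $t_{j+1}=t_j\max_z\nu^j_z/\nu^{j+1}_z$. The vectors $\lfloor t_j\nu^j\rfloor$ are nondecreasing and $n_0\le t_j\le n$, so the scheme can pass through these counts in order. It ends at counts that sum to $n$ and lie between $\lfloor n\hat\pi\rfloor$ and $\lfloor n\hat\pi\rfloor+\one$. Now \eqref{eq:near} gives the claim.

With refits, draw $n_0$ samples from each group and answer a query with the counts $\lfloor n_0\nu^j\rfloor$. The final counts can be reached because $n\hat\pi\ge n_0\one$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

In this subsection, implicit constants depend only on $m,p,\epsilon$, and all answers are valid. Recall that $\gamma\ge\rho$. By \eqref{eq:params},
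\begin{equation}\label{eq:orders}
\sigma=\Theta(\sqrt{\rho/\gamma}),\qquad \tau=\Theta(\rho),\qquad \zeta=O(\tau),\qquad \zeta=O(\sigma).
\end{equation}
Let $\pi(y)$ be the maximizer of $\Phi_y$ on $\Pi$. We first show that a local search costs no more than its radius.

\begin{lemma}\label{lem:track}
Let $y$ be an anchor, and suppose we are given a ball of radius $R\ge\sigma$ that contains $\pi(y)$ and has its center in $\Pi$. By queries along a path of length $O(R)$, we can find $\hat\pi(y)\in\Pi$ with $\Phi_y(\hat\pi(y))\ge\Phi_y(\pi(y))-3\tau$, and estimate $\Psi(\hat\pi(y))$ to within $2\tau/\zeta$. The path starts at the center and ends at $\hat\pi(y)$.
\end{lemma}

\begin{proof}
A nonempty compact convex set $K\subset\R^m$ with support function $h_K$ contains its Steiner point $\st(K)=m\,\mathbb E[h_K(\theta)\theta]$, where $\theta$ is uniform on the unit sphere. If $K'\subset K$, then $\|\st(K)-\st(K')\|\le m\,\mathbb E[h_K(\theta)-h_{K'}(\theta)]$. This telescopes, so the Steiner points of nested sets in a ball of radius $R$ move a total distance of at most $mR$ \citep[Theorem~2.1]{bklls}.

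Let $K_1$ be the intersection of the ball with $\Pi$. While $K_j$ is nonempty, put $x^j=\st(K_j)$ and query the $m$ vectors $x^j-\zeta e_z$, obtaining answers $g^z$. Choose $z$ to minimize $\ip{x^j-\zeta e_z}{g^z}$, and define
\[
\ell_j(\pi)=\ip{\pi-\zeta e_z}{g^z}-\tfrac\kappa2\|\pi-y\|^2,\qquad
K_{j+1}=\{\pi\in K_j:\ell_j(\pi)\ge\ell_j(x^j)+\tau\}.
\]
By \eqref{eq:valid}, $\ell_j\ge\Phi_y-\tau$ on $\Pi$ and $\ell_j(x^j)\le\Phi_y(x^j)+\tau$. Each $\ell_j$ is concave and $O(1)$-Lipschitz on $\Pi$. Thus the sets $K_j$ are compact and convex, and consecutive points $x^j$ are $\Omega(\tau)$ apart. The loop therefore ends after $O(1+R/\tau)$ steps.

Let $\hat\pi(y)$ be the point $x^j$ with the largest value of $\ell_j(x^j)$. If $\pi(y)$ was removed at step $i$, then
\[
\Phi_y(\pi(y))\le\ell_i(\pi(y))+\tau<\ell_i(x^i)+2\tau\le\Phi_y(\hat\pi(y))+3\tau .
\]
The answers already give $\tV(\hat\pi(y))$ to within $\tau$. A last query at $\hat\pi(y)$ gives $V(\hat\pi(y))$ to within $\tau$. Moving to and between the points $x^j$, and back to $\hat\pi(y)$, costs $O(R)$. The queries around each $x^j$ add $O(\zeta)$. The total length is $O(R+\zeta+R\zeta/\tau)=O(R)$ by \eqref{eq:orders}.
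\end{proof}

The map $y\mapsto\pi(y)$ is the proximal map of a convex function, so it is $1$-Lipschitz. Strong concavity and $3\tau=\kappa\sigma^2/2$ give $\|\hat\pi(y)-\pi(y)\|\le\sigma$. By induction, each ball used in Phase~2 contains the required maximizer. There are $O(1)$ facets with $O(\sigma^{-(m-2)})$ anchors each. The radius is $O(1)$ at the first anchor of a facet and $2\sigma$ at the others. Hence the route has length $O(1+\sigma^{-(m-3)})$, and by \eqref{eq:factor} its growth is at most
\begin{equation}\label{eq:growth}
\exp\big(O\big((\gamma/\rho)^{\max\{m-3,0\}/2}\big)\big).
\end{equation}

It remains to show that some anchor produces a good mixture. For $y$ in the hyperplane, define
\[
\widetilde E(y)=\max_{\pi\in\Pi}\Phi_y(\pi),\qquad
E(y)=\max_{\pi\in\Pi}\big[V(\pi)-\tfrac\kappa2\|\pi-y\|^2\big],\qquad
\Gamma(y)=E(y)-\widetilde E(y).
\]
For an anchor $y$, evaluating both objectives at $\hat\pi(y)$ gives
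\begin{equation}\label{eq:cert}
\zeta\,\Psi(\hat\pi(y))\le\Gamma(y)+3\tau .
\end{equation}

\begin{lemma}\label{lem:anchor}
Either $\Psi\le M+\eta$ on all of $\Pi$, or some $y^*\in Y$ has $\Gamma(y^*)\le\zeta(M+2\eta)$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the convex hull of $r(\F)$, so that $V(w)=\min_{r\in\mathcal K}\ip wr$. Write $\bar r$ for the projection of $r$ orthogonal to $\one$. Call a pair $(\pi,r)\in\Pi\times\mathcal K$ \emph{good} if $\ip\pi r\le\tV(\pi)+\zeta(M+2\eta)$, and put $y(\pi,r)=\pi-\bar r/\kappa$.

Take a good pair and $y=y(\pi,r)$. On the hyperplane, $\nu\mapsto\ip\nu r-\frac\kappa2\|\nu-y\|^2$ is maximized at $\nu=\pi$. Since $V(\nu)\le\ip\nu r$, we obtain
\[
E(y)\le\ip\pi r-\tfrac\kappa2\|\pi-y\|^2\le\Phi_y(\pi)+\zeta(M+2\eta)\le\widetilde E(y)+\zeta(M+2\eta).
\]
So it suffices to find a good pair whose image lies in $Y$.

\emph{A connected set of good pairs.} Property~2 gives $\Psi(\pi^\circ)\le M$. If the first alternative fails, continuity gives a segment $[\pi^\circ,\pi^1]\subset\Pi$ on which $\Psi\le M+\eta$, with equality at $\pi^1$. Let
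\[
\mathcal C=\{(\pi,r):\pi\in[\pi^\circ,\pi^1],\ r\in\mathcal K,\ (\pi,r)\text{ is good}\}.
\]
This set is compact. Its fibers over the segment are convex, and contain the risk vectors of all $\pi$-optimal classifiers. It is therefore connected: a partition into two nonempty closed sets would respect the fibers, and would project to such a partition of the segment. The fiber over $\pi^1$ consists of the $r\in\mathcal K$ with $\ip{\pi^1}r\le V(\pi^1)+\zeta\eta$.

\emph{Two distant pairs.} Let $r^\circ$ be the risk vector of a $\pi^\circ$-optimal classifier whose risks differ by at most $\gamma$. Stability gives $r^\circ\le M\one$. We claim that there are pairs $(\pi,r)$ and $(\pi^1,r')$ in $\mathcal C$, and a group $z$, such that
\begin{equation}\label{eq:far}
r'_z-r_z\ge\eta/2\qquad\text{and}\qquad\ip{\pi^1}{r'-r}\le\zeta\eta .
\end{equation}
The second inequality is automatic, since $\ip{\pi^1}r\ge V(\pi^1)$. For the first, choose $z$ and $v\in\mathcal K$ with $\tV(\pi^1)=\ip{\pi^1}v-\zeta v_z$. As $\Psi(\pi^1)=M+\eta$,
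\[
0\le\ip{\pi^1}v-V(\pi^1)=\zeta(v_z-M-\eta).
\]
Let $r^1=r(f_{\pi^1})$. If $r^1_z\ge M+\eta/2$, take $(\pi,r)=(\pi^\circ,r^\circ)$ and $r'=r^1$. Otherwise $v_z-r^1_z>\eta/2$. In that case take $(\pi,r)=(\pi^1,r^1)$ and $r'=r^1+s(v-r^1)$, where $s=\eta/(2(v_z-r^1_z))<1$. Then $r'_z-r_z=\eta/2$, and
\[
\ip{\pi^1}{r'}-V(\pi^1)=s\zeta(v_z-M-\eta)\le s\zeta(v_z-r^1_z)\le\zeta\eta .
\]
So $(\pi^1,r')\in\mathcal C$, which proves the claim.

\emph{Crossing a facet.} Since $\zeta\le1/4$, \eqref{eq:far} shows that two coordinates of $r'-r$ differ by at least $\eta/4$. Thus $\|\bar r'-\bar r\|\ge\eta/6$, and the images of the two pairs are at distance at least
\[
\eta/(6\kappa)-\sqrt2\ \ge\ 3\sqrt m-\sqrt2\ >\ \sqrt{m-1}.
\]
The point $y(\pi^\circ,r^\circ)$ is within $1+\gamma\sqrt m/\kappa=1+18m/\eta$ of the uniform mixture, so it lies in one of the cubes of Phase~1. The image of $\mathcal C$ is connected, contains this point, and has larger diameter than the cube. It therefore meets the boundary of the cube, which is part of $Y$.
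\end{proof}

Suppose that the second alternative holds. The function $E$ is concave, being a partial maximum of a jointly concave function. The function $\widetilde E(y)+\frac\kappa2\|y-y^*\|^2$ is a maximum of affine functions of $y$, so it is convex. Hence $\Gamma(y)-\frac\kappa2\|y-y^*\|^2$ is concave. The point $y^*$ is a convex combination of anchors within distance $\sigma\sqrt m$ of it, namely the corners of its grid cell in a facet. One of these anchors $y$ thus has $\Gamma(y)\le\Gamma(y^*)+\kappa m\sigma^2/2$. By \eqref{eq:cert},
\[
\Psi(\hat\pi(y))\le M+2\eta+(\kappa m\sigma^2/2+3\tau)/\zeta .
\]
Under the first alternative, this inequality holds for every anchor.

Now apply Lemma~\ref{lem:sim}, whose budget condition follows from \eqref{eq:orders} and \eqref{eq:growth}. For the output $\hat\pi$ and $f\in\{f_{\pi_n},\hat f_n\}$,
\[
\max_zL(z,f)\overset{(a)}\le\Psi(\hat\pi)+\frac\tau\zeta
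\overset{(b)}\le M+2\eta+\frac{\kappa m\sigma^2/2+8\tau}{\zeta}
\overset{(c)}\le M+3\eta=M+\epsilon .
\]
Here \textbf{(a)} is Property~1, and \textbf{(b)} holds because each estimate of $\Psi$ has error at most $2\tau/\zeta$. For \textbf{(c)}, the numerator is at most $2m\kappa\sigma^2\le2\kappa p\rho/\gamma\le\eta\zeta$. \qed

\subsection{Proof of Proposition~\ref{prop:grid}}\label{app:grid}

Let $\tau=\epsilon\zeta/5$ and $D=\lceil4/(p\rho)\rceil$. Consider all mixtures whose entries are multiples of $1/D$ and are at least $p(1-\rho/4)$. There are at most $\binom{D+m}{m}\le(6e/(mp\rho))^m$ of them. Estimate $\Psi$ at each with $m+1$ queries, and output the best estimate. All queries have entries at least $p/2$. For a suitable $C$ there are at most $Q$ of them, so the growth is at most $(2/p)^Q$ by \eqref{eq:factor}.

One candidate $\pi$ has $\|\pi-\pi^\circ\|_\infty\le p\rho/4$. Each $\pi-\zeta e_z$ then lies between $(1-\rho)\pi^\circ$ and $(1+\rho)\pi^\circ$, so $\Psi(\pi)\le M$ by Property~2. The output therefore has $\Psi\le M+4\tau/\zeta$. Lemma~\ref{lem:sim} and Property~1 give worst-group risk at most $M+5\tau/\zeta=M+\epsilon$. \qed

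\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Hiding a Classifier from the Trainer}

Let $R_0\subset[0,1]^m$ be finite and nonempty, and let $\alpha\in(0,1/2]$. A vector $r^\dagger\in[0,1]^m$ is \emph{exposed} at $w$ if
\[
\ip w{r^\dagger}<\min_{r\in R_0}\ip wr+\alpha\|w\|_1 .
\]
A \emph{history} consists of a possible sequence of counts $N_1\le\dots\le N_n$ and at most $q$ further nonzero count vectors. A vector is exposed by a history if it is exposed at one of its members. The next lemma reduces both lower bounds to counting. Its main task is to prevent the trainer from revealing the hidden classifier by chance on a small sample.

\begin{lemma}\label{lem:hide}
Let $r^\dagger$ be random with finite support. Suppose that each fixed history exposes it with probability at most $1/20$. Then for every incremental scheme with budget $n$ and $q$ refits, there are a value of $r^\dagger$, an instance and a trainer with the following properties. The set of risk vectors is $R_0\cup\{r^\dagger\}$, and the VC dimension is $O((m/\alpha)\log(m/\alpha))$. With probability at least $0.9$, both $r(f_{\pi_n})$ and $r(\hat f_n)$ lie in $R_0$. The distributions $P_z$ do not depend on $r^\dagger$.
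\end{lemma}

\begin{proof}
Under $P_z$, let the feature be uniform on $\{z\}\times[0,1]$ and the label be $0$. For $r\in[0,1]^m$, let the classifier $h_r$ predict $1$ at $(z,\xi)$ exactly when $\xi\le r_z$. Its risk vector is $r$. Put
\[
D_0=\big\lceil(2\alpha)^{-1}\log(80m/\alpha^2)\big\rceil,\qquad D=2mD_0 .
\]
Let $\F_0$ consist of the classifiers that differ from some $h_r$, $r\in R_0$, on at most $D$ points. Such changes do not affect risks. Set $\F=\F_0\cup\{h_{r^\dagger}\}$. The family of all $h_r$ has VC dimension $m\le D$. By Sauer's lemma, $\F$ induces at most $(10e)^{2D}<2^{10D}$ labelings on $10D$ points. So its VC dimension is less than $10D$.

Fix a trainer $T_0$ for $\F_0$. Let $T$ return $h_{r^\dagger}$ if this classifier makes strictly fewer mistakes than the output of $T_0$, and let $T$ agree with $T_0$ otherwise. Then $T$ is a trainer for $\F$.

Draw the samples of each group in advance. Let $\err_N(f)$ count the mistakes of $f$ on the first $N_z$ samples of each group $z$. The empirical distribution function $\widehat F_j$ of $j$ independent uniform variables satisfies $\Pr(\sup_x|\widehat F_j(x)-x|>t)\le2e^{-2jt^2}$ \citep{massart}. Take $t=\alpha/2+D_0/j$. The failure probabilities for all groups and all $j\ge1$ sum to at most
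\[
2m\sum_{j\ge1}e^{-\alpha^2j/2-2\alpha D_0}\le\frac{4m}{\alpha^2}e^{-2\alpha D_0}\le\frac1{20}.
\]
Outside this event,
\begin{equation}\label{eq:dkw}
|\err_N(h_r)-\ip Nr|\le\tfrac\alpha2\|N\|_1+\tfrac D2\qquad\text{for all }N\text{ and all }r\in[0,1]^m .
\end{equation}
For each $r\in R_0$, the output of $T_0$ makes at most $\max\{0,\err_N(h_r)-D\}$ mistakes. If $T$ and $T_0$ disagree at $N$, then $\err_N(h_{r^\dagger})<\err_N(h_r)-D$ for all $r\in R_0$. By \eqref{eq:dkw}, $r^\dagger$ is then exposed at $N$.

Run the scheme once with $T_0$ and once with $T$, using the same samples and private randomness. The history of the first run is independent of $r^\dagger$. So with probability at least $0.9$, it does not expose $r^\dagger$ and \eqref{eq:dkw} holds. On this event the runs coincide, by induction on the calls to the trainer. Then $\hat f_n\in\F_0$, and $r^\dagger$ is strictly suboptimal at $\pi_n$. Averaging gives a fixed value of $r^\dagger$ with the same guarantee.
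\end{proof}

\begin{remark}[A known family]
The unknown can be moved from the family to the distributions. Append the bit $h_{r^\dagger}(x)$ to each feature $x$, and replace $h_{r^\dagger}$ by the classifier that outputs this bit. The family is now fixed. The same coupling proves both lower bounds for schemes that know the family, but see only the losses of the trained classifiers on training and validation points.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

Use the notation of Definition~\ref{def:ridge}, and set
\[
\alpha=\rho,\qquad h=\sqrt{2\rho/\beta}=\sqrt{128k\rho/\gamma}.
\]
For small $c$ we have $\rho\le1/20$ and $h\le1/(2k)$. Let $U$ be the grid in $[1/2,1]^k$ with spacing $8mh$ and a corner at $\frac12\one$, so that $|U|\ge(16mh)^{-k}$. Let $R_0$ consist of the vectors
\[
\phi(u\pm he_j)\pm\tfrac25(e_1-e_2)\quad(u\in U,\ j\in[k],\text{ all four signs}),\qquad\text{and}\qquad \one-e_z\quad(z\in[m]).
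\]
Let $r^\dagger=r^u$ with $u$ uniform on $U$.

The vectors of the first kind and $r^u$ have all entries in $(0,1)$. Hence every minimizer of $L(z,\cdot)$ has risk vector $\one-e_z$, which gives Assumption~2. Every vector in $R_0$ has an entry of at least $0.9$. The entries of $r^u$ are at most $1/2+1/64$, and differ by at most $\beta(k+2)\le\gamma$.

\begin{lemma}\label{lem:stable}
Let $w^u=(\frac12,\frac12,u_1,\dots,u_k)$. If $(1-\rho)w^u\le w\le(1+\rho)w^u$, then $\ip w{r^u}<\ip wr$ for all $r\in R_0$.
\end{lemma}

\begin{proof}
Put $s=w_1+w_2$ and $x_j=w_{j+2}/s$. For every $v$,
\[
\ip w{\phi(v)}=\tfrac12\|w\|_1+\beta s\,(\|v-x\|^2-\|x\|^2).
\]
Since $s\ge1/2$ and $|su_j-w_{j+2}|\le2\rho$, we get $\ip w{\phi(u)-\phi(v)}\le\beta s\|u-x\|^2\le8k\beta\rho^2\le\rho^2/8$. Also $|w_1-w_2|\le\rho$ and $\|w\|_1\ge1$. For $r$ of the first kind, it follows that
\[
\ip w{r^u-r}\le\rho^2/8+2\rho/5-\rho<0 .
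\]
As $k\ge2$, each coordinate of $w^u$ is at most $0.4\|w^u\|_1$. So $w_z\le0.4\cdot\frac{21}{19}\|w\|_1<0.45\|w\|_1$, and $\ip w{\one-e_z}>0.55\|w\|_1>\ip w{r^u}$.
\end{proof}

Thus, in any instance with risk vectors $R_0\cup\{r^u\}$, we have $M^*=\max_zr^u_z$, and $\pi^*=w^u/\|w^u\|_1$ satisfies (ii). Every vector in $R_0$ has an entry exceeding $M^*+1/3$.

\begin{lemma}\label{lem:sep}
Let $u,u'\in U$. If $r^u$ is exposed at a mixture $\pi$, and $r^{u'}$ is exposed at a mixture $\pi'$ with $\|\pi-\pi'\|_1\le2h$, then $u=u'$.
\end{lemma}

\begin{proof}
Put $s=\pi_1+\pi_2$. Averaging the exposure inequality over the two signs of $\frac25(e_1-e_2)$ gives
\[
2\rho>\ip\pi{\phi(u)-\phi(u\pm he_j)}=\beta\big(\pm2h(\pi_{j+2}-su_j)-sh^2\big).
\]
Since $2\rho=\beta h^2$ and $s\le1$, this yields $|\pi_{j+2}-su_j|<h$ for all $j$. Summing, $1\le s(1+k)+kh$, so $s\ge1/(2m)$. The same bounds hold for $\pi'$, $u'$ and $s'=\pi_1'+\pi_2'$. Therefore
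\[
s|u_j-u_j'|<2h+|\pi_{j+2}-\pi'_{j+2}|+|s-s'|\le4h .
\]
Hence $\|u-u'\|_\infty<8mh$, which forces $u=u'$.
\end{proof}

Fix a history. If $t\le t'\le(1+h)t$, then $\|\pi_t-\pi_{t'}\|_1\le2(t'-t)/t'\le2h$. The rounds $1,\dots,n$ can be split into at most $1+2h^{-1}\log n$ intervals whose endpoints have ratio at most $1+h$. By Lemma~\ref{lem:sep}, each interval exposes at most one $r^u$, and so does each refit. The probability of exposure is thus at most
\[
\big(q+1+2h^{-1}\log n\big)(16mh)^{m-2}.
\]
Under the hypotheses on $q$, $\rho$ and $n$, each of the three terms is at most $c$ times a constant depending on $m$. For small $c$ the sum is at most $1/20$, and Lemma~\ref{lem:hide} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

Split $[m]$ into sets $A$ and $B$ of sizes $a=m-b$ and $b$. Put $s=b/6$ and $\alpha=1/(100m^2)$. Write $\one_S$ for an indicator vector and $w(S)=\sum_{z\in S}w_z$. Define
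\[
R_0=\Big\{e_i+\frac1{8a}\one_{B\setminus S}:\ i\in A,\ S\subset B,\ |S|=s\Big\},\qquad
r^\dagger=\frac1a\one_{[m]\setminus H}+\alpha\one,
\]
where $H$ is uniform among the subsets of $B$ of size at least $b/2$. Every vector in $R_0$ has an entry equal to $1$, whereas $\max_zr^\dagger_z=1/a+\alpha\le1/(a-1)$.

\emph{Stability.} Let $w^H$ equal $99m/b$ on $H$ and $1$ elsewhere. Then $\|w^H\|_1\le100m$, so its normalization $\pi^*$ is at least $\one/(100m)$. Let $\frac12w^H\le w\le\frac32w^H$. Using $m\ge12$ and $|H\setminus S|\ge b/3$, we have for all $r\in R_0$
\[
\ip w{r^\dagger}\le\frac32\Big(\frac ma+\frac1m\Big)<\frac{2m}a<\frac12\cdot\frac{99m}b\cdot\frac b3\cdot\frac1{8a}\le\ip wr .
\]
Hence $\pi^*$ is $\frac12$-stable at level $M^*=1/a+\alpha$.

\emph{Rounding a history.} Let $\tail(w)=\min\{w(B\setminus S):S\subset B,\ |S|=s\}$. Exposure at $N$ means that
\[
\frac{N(A)+N(B\setminus H)}a<\min_{i\in A}N_i+\frac{\tail(N)}{8a}.
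\]
Since $N(A)/a\ge\min_{i\in A}N_i$, it implies $N(B\setminus H)<\tail(N)/8$. Obtain $\bar N$ by rounding each positive entry of $N$ down to a power of two. As $\bar N\le N\le2\bar N$, exposure implies
\begin{equation}\label{eq:tail}
\bar N(B\setminus H)<\tail(\bar N)/4 .
\end{equation}
Starting from zero, each coordinate of $\bar N_t$ changes at most $\log_2(2n)$ times. A history therefore yields at most $q+m\log_2(2n)$ distinct rounded vectors.

\emph{One rounded vector.} Fix $\bar N$, and let $\lambda$ be its $s$-th largest entry in $B$. If $\lambda=0$, then \eqref{eq:tail} is impossible. Otherwise put $x_z=\min\{\bar N_z,\lambda\}$ for $z\in B$, and $\Sigma=x(B)=s\lambda+\tail(\bar N)$. Then \eqref{eq:tail} implies $x(B\setminus H)<\Sigma/4$. For $H$ uniform among all subsets of $B$, Hoeffding's inequality bounds the probability of this event by
\[
\exp\Big(-\frac{2(\Sigma/4)^2}{\sum_{z\in B}x_z^2}\Big)\le\exp\Big(-\frac{\Sigma}{8\lambda}\Big)\le e^{-s/8}=e^{-b/48}.
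\]
Conditioning on $|H|\ge b/2$ at most doubles this probability.

A fixed history thus exposes $r^\dagger$ with probability at most $2(q+m\log_2(2n))e^{-b/48}\le1/20$. Lemma~\ref{lem:hide} completes the proof. \qed

\end{document}
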